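# Contiguity of Divergence-Maximizing Clusters: A Short Proof for Two Clusters and Counterexamples for More

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg et al. [2023] cluster data by maximizing a dual estimate of the Kullback–Leibler divergence. Their main theorem says that, for a fixed dual function, optimal clusters are contiguous in the one-dimensional dual space. It is stated for two clusters and for $k$ clusters. We give a short proof of the two-cluster statement, including ties, under the necessary condition that the dual function is not constant on the data. The $k$-cluster statement cannot be proved at full strength: as printed, it fails for three clusters of four points. For every $k\ge3$, the best cut points can achieve as little as a $1/(k-1)+\varepsilon$ fraction of the optimum. When each cluster is compared with the union of the later-numbered clusters, we prove two corrected statements for all $k$. One assumes equal or nondecreasing cluster sizes. The other uses the hard-max approximation of the objective and numbers clusters by their maxima.

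## 1 INTRODUCTION

Information theoretic clustering [Gokcay and Principe, 2002] judges a partition by the distributions that its parts represent. Garg et al. [2023] use the Kullback–Leibler divergence (KL-D) for this purpose, estimated in the dual form of Donsker and Varadhan [1975]. A dual function sends each data point to a real number, and the estimate depends only on those numbers. If optimal clusters are intervals of the line, a search over partitions reduces to a search over cut points.

This reduction is their main theoretical claim. It appears as their Theorem 3 for two clusters and their Theorem 4 for $k$ clusters. Their Theorem 5 adds that greedy cuts achieve a $1-1/e$ fraction of the optimum. We call these statements G3, G4 and G5. Our aim was a simpler proof of G3 and G4. We prove G3, but fall short of G4 because it is false.

**Contributions** (i) We prove G3 for every dual function that is nonconstant on the data. Distinct values need one exchange, and ties need the convexity of one scalar function. (ii) We prove two restricted forms of G4, each by a single sorting step. (iii) We refute G4 and G5 as printed, for every $k\ge3$. (iv) We show that a more lenient reading of G4 also fails, for every $k\ge5$.

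**Other Related Works** Contiguity of optimal groups on a line goes back at least to Fisher [1958], and exchange and sorting arguments are standard in this subject. Anily and Federgruen [1991] study structured partitions with groups indexed by size. Chang et al. [2006] show that consecutive parts ranked by size suffice for Schur convex functions of the part sums. The product inequality in our Theorem 2(a) is an instance of that idea. Gal and Klots [1995] show that sums of weighted averages can favor one group nested inside another, as happens in our counterexamples. Nielsen and Nock [2014] optimize interval clusterings by dynamic programming. The contiguity claim is reused by Garg et al. [2024].

We know of no later proof or correction of G3–G5. We have not been able to read their proofs in the supplement to Garg et al. [2023], so we cannot certify that our proof of G3 is shorter. Its exchange step is folklore and may well be the one used there.

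## 2 OUR APPROACH

As in G3–G5, the dual function $\hat f$ is fixed and arbitrary. We identify each of the $n$ data points $\mathbf x$ with its value $a=\hat f(\mathbf x)$, counting repeated values with multiplicity. For a nonempty set $X$ of points, let

$$\mu(X)=\frac1{|X|}\sum_{a\in X}a,\qquad S(X)=\sum_{a\in X}e^a,\qquad L(X)=\log\frac{S(X)}{|X|}.$$

Jensen's inequality gives $L(X)\ge\mu(X)\ge\min X$. The dual estimate of KL-D is

$$\hat D(A\|B)=\mu(A)-L(B).$$

Clusters are always nonempty. All proofs are in the supplementary material below.

**Two clusters are separated by a cut point** The following is G3.

**Theorem 1** *Suppose that the values are not all equal. Every partition $(A,B)$ that maximizes $\hat D(A\|B)$ satisfies $\max B<\min A$. Thus $A=\{a\ge c\}$ and $B=\{a<c\}$ for $c=\min A$.*

The hypothesis is necessary, since no cut point splits a constant dataset into two nonempty parts.

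**From two clusters to $k$** A *clustering* is an ordered partition $X=(X_1,\dots,X_k)$, with sizes $n_i=|X_i|$. It is *contiguous* if no point of one cluster lies strictly between two points of another. It is a *cut clustering* if $\max X_i\le\min X_{i+1}$ for all $i<k$. For distinct values, the contiguous clusterings are exactly the relabelings of cut clusterings.

As printed, G4 compares $X_i$ with all the points to its right. Its notation also suggests a comparison with the later-numbered clusters. We treat both readings:

$$F_R(X)=\sum_{i=1}^{k-1}\hat D(R_i\|X_i),\qquad R_i=\{a: a>\max X_i\},$$

$$F_U(X)=\sum_{i=1}^{k-1}\hat D(U_i\|X_i),\qquad U_i=X_{i+1}\cup\dots\cup X_k.$$

We call $R_i$ and $U_i$ the *tails*. The objective $F_R$ is defined when every $R_i$ is nonempty, which puts the largest value in $X_k$. It does not change when the labels $1,\dots,k-1$ are permuted. The two objectives agree on cut clusterings of distinct values. For $k=2$, $F_U$ is the objective of Theorem 1.

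Garg et al. also propose replacing log-sum-exp by a maximum. Applied to $F_U$, this gives

$$F_{\max}(X)=\sum_{i=1}^{k-1}\big(\mu(U_i)-\max X_i+\log n_i\big).$$

**Theorem 2** *Let $k\ge2$. In each of the following problems, every maximizer is a cut clustering.*

*(a) Maximize $F_U$ over clusterings with prescribed sizes satisfying $n_1\le\dots\le n_{k-1}$. The size $n_k$ is arbitrary.*

*(b) Maximize $F_{\max}$ over clusterings of any sizes, numbered so that $\max X_1\le\dots\le\max X_k$.*

Part (a) keeps the exact estimate and covers clusters of equal size. Part (b) places no restriction on sizes. We show next that the size condition cannot be dropped from (a), and that the exact estimate cannot be restored in (b).

## 3 EVALUATION ON EXPLICIT INSTANCES

Any finite list of reals is a valid instance: take data on the line and let $\hat f$ be the identity there.

### 3.1 FOUR POINTS

Take the values $0,1,2,6$ and $k=3$. Up to exchanging labels 1 and 2, there are three contiguous clusterings on which $F_R$ is defined. They are the first three rows of Table 1.

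| $X_1$ | $X_2$ | $X_3$ | $\mu(R_1)+\mu(R_2)$ | $F_R$ |
|---|---|---|---|---|
| $\{0\}$ | $\{1\}$ | $\{2,6\}$ | $3+4$ | $6$ |
| $\{0\}$ | $\{1,2\}$ | $\{6\}$ | $3+6$ | $8-\log\frac{1+e}{2}$ |
| $\{0,1\}$ | $\{2\}$ | $\{6\}$ | $4+6$ | $8-\log\frac{1+e}{2}$ |
| $\{1\}$ | $\{0,2\}$ | $\{6\}$ | $4+6$ | $8-\log\frac{e^{-1}+e}{2}$ |

Table 1: The last clustering is not contiguous and scores highest.

Since $e^{-1}<1$, no maximizer is contiguous. This refutes G4 as printed.

### 3.2 HOW MUCH CAN CUT POINTS LOSE?

The terms of a cut clustering can nearly telescope, so that together they earn the range of the data only once. Interleaved clusters can earn almost the whole range in every term.

**Theorem 3** *For every $k\ge3$ and $\varepsilon>0$, there are a dataset of distinct values and a clustering $Z$ with $\max Z_1<\dots<\max Z_k$ such that every cut clustering $X$ satisfies*

$$0<F_R(X)=F_U(X)\le\Big(\frac1{k-1}+\varepsilon\Big)\min\{F_R(Z),F_U(Z)\}.$$

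For small $\varepsilon$, this has three consequences.

- No maximizer of $F_R$ is contiguous, so G4 as printed fails for every $k\ge3$.
- No maximizer of $F_U$ is a cut clustering, even if clusters must be numbered by their maxima.
- Since $1/2<1-1/e$, no choice of cuts meets the guarantee of G5, whose optimum ranges over all labelings. We make no claim about how greedy cuts compare with the best cuts.

### 3.3 INTERVALS IN ANY ORDER

The most lenient reading of G4 uses $F_U$ and asks only that the clusters be intervals, in any order along the line. This too is false in general.

**Theorem 4** *For every $k\ge5$, there is a dataset of distinct values on which no maximizer of $F_U$ is contiguous.*

We do not settle this reading for $k=3,4$.

## 4 CONCLUSIONS

For two clusters and a nonconstant dual function, the cut point theorem follows from an exchange and a convexity check. For three or more clusters, the printed theorem is false. With tails defined by labels, sorting recovers it for nondecreasing sizes, and for the hard-max objective with clusters numbered by their maxima. These results concern a fixed dual function and do not bear on the experiments of Garg et al. [2023].

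## References

S. Anily and A. Federgruen. Structured partitioning problems. *Operations Research*, 39(1):130–149, 1991.

F. H. Chang, H. B. Chen, J. Y. Guo, F. K. Hwang, and U. G. Rothblum. One-dimensional optimal bounded-shape partitions for Schur convex sum objective functions. *Journal of Combinatorial Optimization*, 2006.

M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics*, 1975.

W. D. Fisher. On grouping for maximum homogeneity. *Journal of the American Statistical Association*, 53(284):789–798, 1958.

S. Gal and B. Klots. Optimal partitioning which maximizes the sum of the weighted averages. *Operations Research*, 43(3):500–508, 1995.

S. Garg, M. Dalirrooyfard, A. Schneider, Y. Adler, Y. Nevmyvaka, Y. Chen, F. Li, and G. Cecchi. Information theoretic clustering via divergence maximization among clusters. In *Proceedings of UAI*, PMLR 216:624–634, 2023.

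S. Garg, A. Schneider, A. Raj, K. Rasul, Y. Nevmyvaka, S. Gopal, A. Dhurandhar, G. Cecchi, and I. Rish. Deep generative sampling in the dual divergence space: A data-efficient & interpretative approach for generative AI. *arXiv:2404.07377*, 2024.

E. Gokcay and J. C. Principe. Information theoretic clustering. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2002.

F. Nielsen and R. Nock. Optimal interval clustering: Application to Bregman clustering and statistical mixture learning. *arXiv:1403.2485*, 2014.

# Supplementary Material

## A PROOFS

### A.1 Proof of Theorem 1

Let $(A,B)$ be a maximizer. If a point of $A$ were smaller than a point of $B$, exchanging them would raise $\mu(A)$ and lower $L(B)$. Hence $\max B\le\min A$, which completes the proof for distinct values.

Suppose that $\max B=\min A$. Shifting all values leaves $\hat D$ unchanged, so assume this common value is $0$. Then $P=\sum_{a\in A}a$ and $T=\sum_{a\in B}(1-e^a)$ are nonnegative and not both zero. With $q=|B|$,

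$$\hat D(A\|B)=h(q),\qquad h(x)=\frac{P}{n-x}-\log\Big(1-\frac Tx\Big)\quad (T<x<n).$$

Moving a zero to the other cluster changes $q$ by one and preserves $P$ and $T$. If $P>0$, then $A$ can give up a zero and stay nonempty. If $T>0$, then $B$ can.

If $T=0$, then $h$ is strictly increasing, and if $P=0$, it is strictly decreasing. In either case the available move increases $\hat D$. Otherwise both moves are available, and one of them increases $\hat D$, because

$$h''(x)=\frac{2P}{(n-x)^3}+\frac1{(x-T)^2}-\frac1{x^2}>0.$$

This contradicts maximality. ∎

### A.2 Proof of Theorem 2

Let $X$ be feasible, with $\max X_i>\min X_{i+1}$ for some $i$. We construct a better feasible clustering with the same sizes.

(a) Pool $X_i$ and $X_{i+1}$. Give the $n_i$ smallest points to cluster $i$ and the rest to cluster $i+1$. Only the tail $U_i$ changes, and its mean strictly increases. It remains to show that $\prod_{j<k}S(X_j)$ does not increase.

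Let $u=S(X_i)$ and $v=S(X_{i+1})$ be the old sums, and let $s\le u$ be the new sum for cluster $i$. If $i=k-1$, we are done. Otherwise $n_i\le n_{i+1}$ gives $s\le v$ as well, so

$$s(u+v-s)=uv-(u-s)(v-s)\le uv.$$

(b) Let $Y$ be a cut clustering with the same sizes as $X$. It is feasible. Each tail of $Y$ has the largest mean possible for its size, and the $i$th tail of $X$ does not. Moreover, $\max Y_j$ is the $(n_1+\dots+n_j)$th smallest value, so

$$\max Y_j\le\max(X_1\cup\dots\cup X_j)=\max X_j.$$

Hence $F_{\max}(Y)>F_{\max}(X)$. ∎

### A.3 Proof of Theorem 3

Fix $k$ and let $t$ be a large integer. Put $n=t^t$ and $a_j=\frac1t\log(n/j)$ for $1\le j\le n$. Then $\log t=a_1>\dots>a_n=0$.

*Cut clusterings.* Since $j!\ge(j/e)^j$,

$$\mu(\{a_1,\dots,a_j\})=a_j+\frac1t\Big(\log j-\frac{\log j!}{j}\Big)\le a_j+\frac1t.$$

Every tail of a cut clustering $X$ has this form. Also $\min X_i\le L(X_i)\le\max X_i<\mu(U_i)$. Therefore

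$$0<F_R(X)=F_U(X)\le\sum_{i=1}^{k-1}\Big(\min X_{i+1}+\frac1t-\min X_i\Big)\le\log t+\frac{k-1}{t}.\tag{1}$$

*The clustering $Z$.* Let $Z_k=\{a_1,\dots,a_{t^2}\}$, and put $a_{t^2+k-i}$ in $Z_i$ for each $i<k$. Give each of $Z_2,\dots,Z_{k-1}$ another $t$ points with indices at least $n/2$. Put all remaining points in $Z_1$. The maxima of the clusters increase with their labels.

We have $e^{a_j}\le t$ for all $j$, and $e^{a_j}\le2$ for $j\ge n/2$. Thus $S(Z_i)\le3t$ and $L(Z_i)\le\log3$ for $1<i<k$. Also $S(Z_1)\le\sum_{j=1}^n\sqrt{n/j}\le2n$ and $|Z_1|\ge2n/3$, so $L(Z_1)\le\log 3$.

Under either reading, each tail of $Z$ consists of $Z_k$ and $O(t)$ other nonnegative points. The $t^2$ points of $Z_k$ are all at least $(1-2/t)\log t$. Each tail therefore has mean at least $(1-O(1/t))\log t$, and

$$\min\{F_R(Z),F_U(Z)\}\ge(k-1)\log t-O(1).\tag{2}$$

Comparing (1) and (2) as $t\to\infty$ proves the theorem. ∎

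### A.4 Proof of Theorem 4

Put $r=k-3\ge2$, so that there are $r+2$ tails. For a large integer $t$, take the following dataset. Its ties are removed at the end.

| Value | $-t^2$ | $0$ | $2t$ | $3t$ | $6t$ |
|---|---|---|---|---|---|
| Multiplicity | $r$ | $\lceil e^{3t}\rceil$ | $t^2$ | $1$ | $1$ |

We claim that, for large $t$, every maximizer has a cluster containing both $0$ and $3t$, while another cluster contains $2t$. Suppose not, and take a sequence of maximizers without this property as $t\to\infty$.

*A benchmark.* Let the first cluster hold the zeros and $3t$. Let the next $r$ clusters be the negative singletons, the next hold all copies of $2t$, and the last be $\{6t\}$. The first cluster has $0\le L\le\log2$. The last tail has mean $6t$, and the other $r+1$ tails have mean $2t+O(1)$. The score is therefore

$$rt^2+(2r+6)t+O(1).\tag{3}$$

*The negative points.* Every tail has mean at most $6t$. A cluster containing a nonnegative point has $L\ge-\log(r+1)$, and any other cluster has $L=-t^2$. To reach (3), a maximizer must have $r$ wholly negative clusters among its first $k-1$. These are singletons.

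Call the other three clusters $A,B,C$ in label order, so that $C=X_k$. They partition the nonnegative points. Since $L(A)\ge0$, comparison with (3) gives

$$G:=\sum_{i=1}^{k-1}\mu(U_i)-L(B)\ge(2r+6)t-O(1).\tag{4}$$

Pass to a subsequence on which each of $|B|$ and $|C|$ is bounded or tends to infinity. We use $L(B)\ge\mu(B)\ge0$ and four facts.

1. A tail containing $A$ contains all the zeros, so its mean is at most $o(1)$.
2. A tail of bounded size containing a negative point has negative mean for large $t$.
3. Every nonempty set $X$ satisfies $\mu(X)\le2t+5t/|X|$.
4. Either $C=\{6t\}$ or $\mu(C)\le9t/2$.

*The size of $C$ is bounded.* Otherwise, since every tail contains $C$, fact 3 gives $G\le(2r+4)t+o(t)$. This contradicts (4).

*The size of $B$ tends to infinity.* Otherwise facts 1 and 2 cover every tail except $C$ and possibly $B\cup C$. Then

$$G\le\mu(C)+\mu(B\cup C)-\mu(B)+o(1)\le\Big(1+\frac{|C|}{|C|+1}\Big)\mu(C)+o(1)\le9t+o(1),$$

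where the last step uses fact 4. This contradicts (4), since $2r+6\ge10$.

*The point $3t$ lies in $A$.* Each tail other than $C$ either falls under fact 1 or 2, or consists of $B\cup C$ and possibly some negative points. As $|C|/|B|\to0$, its mean is at most $\mu(B)+o(t)$ in all cases. Hence

$$G\le\mu(C)+r\,\mu(B)-\big(L(B)-\mu(B)\big)+o(t).$$

Here $\mu(C)\le6t$, $\mu(B)\le2t+o(t)$ and $L(B)\ge\mu(B)$. So (4) and fact 4 force

$$C=\{6t\},\qquad\mu(B)=2t+o(t),\qquad L(B)=2t+o(t).$$

The values in $B$ sum to at most $2t^3+3t$, so $|B|=O(t^2)$. In particular, some zero lies in $A$. The point $3t$ also lies in $A$, since otherwise $L(B)\ge3t-\log|B|=3t-o(t)$. Finally, $B$ contains a copy of $2t$, since otherwise $\mu(B)=0$. This contradicts the choice of the sequence and proves the claim.

*Removing ties.* Fix a large $t$. There are finitely many clusterings, and $F_U$ is continuous in the values. After a small enough perturbation to distinct values, every maximizer is therefore one of the original maximizers. In each of them, a point near $2t$ still lies strictly between two points of another cluster. ∎
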